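# On the VC Dimension of Mutually Exclusive Cancer Pathways

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cancer pathways are often sought as sets of $k$ genes, out of $n$, in which most samples have exactly one mutation. Vandin, Raphael, and Upfal analyzed this search through the VC dimension of the corresponding $k$-XOR functions. Their lower bound, about $k\log_2(n/k)$, comes from splitting the samples into $k$ blocks. Their upper bound, $\log_2\binom nk$, comes from counting.

We determine how far the block construction can be improved. For $k\ge2$ and $n$ at least a fixed power of $k$, the VC dimension is $k\log_2(en/k)-\Theta(\log k)$. The proof builds, for all large $k$ and all $\ell\ge5000\,k\log_2k$, a family of $(k/e+O(\log k))2^{\ell/k}$ sets such that every subset of an $\ell$-element set is a union of at most $k$ of them. This disproves the conjecture of Frein, Lévêque, and Sebő that blocks are optimal when the sets in a union may overlap. We also show that, when $k/n$ is below a small constant, the counting bound is too large by at least $k^4/n^3-O(\log 2k)$. Finally, we show that ANDs and ORs of many $k$-XOR functions can have VC dimensions of different orders.

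**Key words:** cancer pathways, exclusivity, union bases, VC dimension.

## 1. INTRODUCTION

A tumor seldom carries mutations in two genes of the same pathway (Yeang et al., 2008). This observation allows pathways to be found without an interaction network, by searching for gene sets that are mutated exactly once in many samples (Vandin et al., 2012). Because there are so many candidate sets, it is important to know how much data such a search can fit regardless of any biological signal.

Vandin, Raphael, and Upfal (2016) measured this by the Vapnik–Chervonenkis (VC) dimension $V(n,k)$ of the $k$-XOR functions on $n$ genes. With logarithms to base 2, the proof of their Theorem 3 gives

$$k\lfloor\log(n/k)\rfloor\le V(n,k)\le\log\binom nk. \tag{1}$$

For the lower bound, the samples are divided into $k$ blocks, and one gene is created for every subset of every block. Littlestone (1988) obtained the same lower bound for monotone disjunctions of $k$ variables. Even when $n/k$ is a large power of two, the two sides of (1) differ by about $1.44k$. We know of no earlier result that determines the term of order $k$ for either class.

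For disjunctions, the block construction has been conjectured to be optimal. A *$k$-base* of $[\ell]=\{1,\dots,\ell\}$ is a family of subsets of $[\ell]$ such that every subset of $[\ell]$ is a union of at most $k$ members. Let $b(\ell,k)$ be the smallest size of a $k$-base. Frein, Lévêque, and Sebő (2008) conjectured that the nonempty subsets of $k$ nearly equal blocks always attain $b(\ell,k)$; see also Conjecture 3 of Ellis and Sudakov (2011). The case $k=2$ is due to Erdős (see Füredi and Katona, 2006). The conjecture implies

$$b(\ell,k)\ge k2^{\ell/k}-k. \tag{2}$$

Frein et al. proved their conjecture for $\ell\le3k$. If the unions must be disjoint, blocks are asymptotically optimal for fixed $k$ and $\ell$ divisible by $k$ (Ellis, 2008), and exactly optimal for large such $\ell$ (Ellis and Sudakov, 2011).

### 1.1. Contributions

Our main construction shows that, for all large $k$ and all $\ell\ge5000\,k\log k$,

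$$b(\ell,k)=\bigl(k/e+\Theta(\log k)\bigr)2^{\ell/k}$$

(Theorem 1). Thus (2) fails by a factor tending to $e$. The implied constants do not depend on $\ell$, so the result covers fixed $k$ and $\ell\to\infty$, the regime in which blocks are known to be optimal for disjoint unions.

We deduce that $V(n,k)=k\log(en/k)-\Theta(\log k)$ for $k\ge2$ and $n\ge k^{5002}$. More generally, $V(n,k)=k\log(en/k)-o(k)$ whenever $k\to\infty$ and $k=o(n)$ (Theorem 2). The first estimate also holds for monotone disjunctions.

We then improve the other side of (1). If $k/n$ is below a small constant, $V(n,k)$ is smaller than $\log\binom nk$ by at least $k^4/n^3-O(\log2k)$ (Theorem 3). A logarithmic gap therefore cannot hold for all $k=o(n)$.

Finally, Theorem 4 of Vandin et al. (2016) assigns VC dimension $\Theta(hk\log(n/k))$ to both ANDs and ORs of $h$ $k$-XOR functions. We confirm this for ORs when $3\le k\le n/4$ and $h\le n/4$. For ANDs with $hk\le n/2$, the order is instead $hk\log(n/(hk))$ (Theorem 4).

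Several ingredients come from earlier work:

- Our random sets form the Bernoulli design of group testing (Aldridge et al., 2019).
- Discarding tuples with a large likelihood ratio is standard in channel resolvability (Han and Verdú, 1993; Steinberg, 1998).
- Removing a logarithmic loss by repairing an incomplete random cover is an idea from covering codes (Cooper et al., 2002; Krivelevich et al., 2003).
- Theorem 3 adapts the averaging over disguised items of Aldridge (2019).

## 2. METHODS AND CONSTRUCTIONS

### 2.1. Model

A sample is a set $T\subseteq[n]$ of mutated genes. For $\mathcal C\subseteq[n]$, let $h_{\mathcal C}(T)=1$ if $|\mathcal C\cap T|=1$, and $h_{\mathcal C}(T)=0$ otherwise. The $k$-XOR functions are the $h_{\mathcal C}$ with $|\mathcal C|=k$. Thus XOR means "exactly one", as in the mutation model and the integer program of Vandin et al. (2016), rather than parity. The number $V(n,k)$ is the largest number of samples on which these functions realize every pattern.

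We often describe a gene by the set of samples in which it is mutated. Different genes may have the same set. Then $\ell$ samples are shattered if and only if every $Y\subseteq[\ell]$ is the set of points covered exactly once by some $k$ genes.

The function $V(n,k)$ is nondecreasing in $n$. Placing two datasets on disjoint genes and disjoint samples gives

$$V(n_1+n_2,k_1+k_2)\ge V(n_1,k_1)+V(n_2,k_2). \tag{3}$$

All implied constants are absolute, and "large $k$" means that $k$ exceeds an absolute constant.

We use the following inequality of Janson (1990). Select the elements of a finite set independently, and let $X$ count the members of a given family of subsets that are entirely selected. Let $\Delta$ be the expected number of ordered pairs of distinct, intersecting, entirely selected members. Then, for $0\le a\le\mathbf EX$,

$$\Pr[X\le\mathbf EX-a]\le\exp\left(-\frac{a^2}{2(\mathbf EX+\Delta)}\right). \tag{4}$$

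### 2.2. Unions of random sets

Fix $k\ge2$ and put $p=1-2^{-1/k}$. For $A\subseteq[\ell]$, let $w(A)=p^{|A|}(1-p)^{\ell-|A|}$. The union of $k$ independent sets with distribution $w$ is a uniformly random subset of $[\ell]$.

A *pool* with $s$ colors and intensity $N>0$ is a random set of *items* $(\sigma,\nu,A)$, where $\sigma\in[s]$ is the color, $\nu\in[\lceil N\rceil]$, and $A\subseteq[\ell]$. Each item is included independently with probability $Nw(A)/\lceil N\rceil$, so each color has $N$ items in expectation. A *representation* of $Y$ is a set of $k$ items, of distinct colors, whose sets have union $Y$.

**Lemma 1.** *Let $s\ge k\ge2$, and put*

$$q=\ell/k,\qquad z=2^{-q/200},\qquad \mu=\binom skN^k2^{-\ell}.$$

*Assume $\mu\ge1$ and $1/z\ge8k^2s\mu^2$. For every $Y\subseteq[\ell]$ with $|Y|\ge\ell/4$, there is a family of representations of $Y$, called good, such that:*

1. *the pool contains more than $(1-1/k)\mu$ good representations, except with probability at most $e^{-\mu/(16k^2)}$;*
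2. *the good representations in the pool are pairwise disjoint as sets of items, except with probability at most $z$.*

**Proof.** Consider a tuple $(A_1,\dots,A_k)$ with union $Y$ and a nonempty proper subset $J$ of $[k]$. Write

$$j=|J|,\quad r=k-j,\quad m=\min\{j,r\},\quad x=r/k,\quad \tau=2^x-1.$$

Let $u=|Y\setminus\bigcup_{i\in J}A_i|$. If the sets indexed outside $J$ are redrawn independently from $w$, the union is again $Y$ with probability

$$Q_J=2^{-x(\ell-|Y|)}(1-2^{-x})^u.$$

Define $W_J=2^{rq}Q_J=(1+\tau)^{|Y|-u}\tau^u$. Call the tuple *good* if $W_J\le z^{2m}$ for every such $J$. A representation is good if its sets, listed by color, form a good tuple.

*Most tuples are good.* Draw $A_1,\dots,A_k$ independently from $w$ and condition on their union being $Y$. Each point of $Y$ is then missed by $\bigcup_{i\in J}A_i$ independently, with probability $2\cdot2^{-(1-x)}(1-2^{-x})=\tau$. Hence

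$$\mathbf E\sqrt{W_J}=\rho^{|Y|},\qquad\text{where }\rho=(1-\tau)\sqrt{1+\tau}+\tau^{3/2}.$$

Expanding the squares shows that

$$
\begin{aligned}
2(1-\rho)&=(\sqrt\tau-\tau)^2+\bigl(\sqrt{1-\tau}-\sqrt{1-\tau^2}\bigr)^2\\
&=\frac{\tau(1-\tau)^2}{(1+\sqrt\tau)^2}+\frac{\tau^2(1-\tau)}{(1+\sqrt{1+\tau})^2}
\ \ge\ \frac{\tau(1-\tau)}6.
\end{aligned}
$$

Since $x\ln2\le\tau\le x$, we obtain $\rho\le2^{-x(1-x)/12}$. Using $x(1-x)\ge m/(2k)$ and $|Y|\ge\ell/4$ gives

$$\mathbf E\sqrt{W_J}\le2^{-qm/96}\le z^{2m}.$$

By Markov's inequality, $\Pr[W_J>z^{2m}]\le z^m$. At most $2k^m$ sets $J$ have a given value of $m$, so the tuple fails to be good with probability at most

$$2\sum_{m\ge1}(kz)^m\le4kz\le\frac1{2k}.$$

The number $X$ of good representations in the pool therefore satisfies $(1-\frac1{2k})\mu\le\mathbf EX\le\mu$.

*Overlaps are rare.* Condition on the presence of a given good representation. The expected number of other representations in the pool that share with it exactly the items indexed by $J$ is at most

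$$\binom{s-j}rN^rQ_J=\binom{s-j}r\binom sk^{-r/k}\mu^{r/k}W_J.$$

The product of the two binomial factors is at most $s^r$. Since $\binom{s-j}r\le\binom sk$, it is also at most $\binom sk^{j/k}\le s^j$. The whole expression is thus at most $\mu s^mz^{2m}$. Summing over $J$,

$$\Delta\le\mathbf EX\cdot2\mu\sum_{m\ge1}(ksz^2)^m\le4ks\mu^2z^2\le z.$$

This proves the second assertion. The first follows from (4) with $a=\mu/(2k)$, because $\mathbf EX+\Delta\le2\mu$. ∎

**Lemma 2.** *If $k$ is large and $5000\,k\log k\le\ell\le k^7$, then $b(\ell,k)\le(k/e+O(\log k))2^{\ell/k}$.*

**Proof.** Take $s=k^2$ and choose $N$ so that $\mu=k^{10}$. Lemma 1 applies because $1/z\ge k^{25}\ge8k^{24}$. Since $\binom sk\ge s^k/(2\,k!)$, the expected size of the pool is

$$sN\le(2k^{10}k!)^{1/k}2^q=(k/e+O(\log k))2^q.$$

By Markov's inequality, the size is at most $(1+1/k)sN$ with probability at least $1/(k+1)$. The probability that some $Y$ with $|Y|\ge\ell/4$ has no representation is at most $2^{k^7}e^{-k^8/16}<1/(k+1)$. So some pool of the required size represents all these sets.

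For the remaining sets, let $I$ be an interval of $[\ell]$ and define the cost of $A\subseteq I$ to be $2|A|+|I\setminus A|\log(4/3)$. The numbers $2^{-\text{cost}}$ sum to one over the subsets of $I$. Add to the family, for every interval, all its subsets of cost at most $0.82q+2$. This adds at most $4\ell^22^{0.82q}\le2^q$ sets.

If $|Y|<\ell/4$, its cost in $[\ell]$ is less than $0.82\ell$. Scan $[\ell]$ from left to right, closing the current interval as soon as the part of $Y$ in it has cost at least $0.82q$. This produces at most $k$ intervals, including the unfinished last one. Each part of $Y$ has cost at most $0.82q+2$, so $Y$ is a union of at most $k$ added sets. ∎

### 2.3. Bases for arbitrarily many samples

The union bound in Lemma 2 requires $\mu$ to grow with $\ell$. For fixed $k$, this eventually cancels the gain over blocks. To avoid the loss, we cut $[\ell]$ into segments and allow a small fraction of the patterns in each segment to fail. Every other pattern receives a short list of representations. The freedom to choose from these lists is then used to encode additional points, which recovers almost all of their cost.

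**Theorem 1.** *For all large $k$ and all $\ell\ge5000\,k\log k$,*

$$b(\ell,k)=\bigl(k/e+\Theta(\log k)\bigr)2^{\ell/k}.$$

**Proof.** Write $q=\ell/k$.

*Lower bound.* A $k$-base of size $b$ satisfies $2^\ell\le\sum_{i\le k}\binom bi\le(b+k)^k/k!$. By Stirling's formula,

$$b\ge\left(\frac ke+\frac{\ln(2\pi k)}{2e}\right)2^q-k.$$

Since $k\le2^q$, this is the required estimate.

*Upper bound.* By Lemma 2 we may assume $\ell>k^7$. Put

$$\mu=k^6,\qquad L=k^6-k^5,\qquad \ell'=\lfloor\log(L^k/k^{12})\rfloor\le k^2.$$

Partition $[\ell]$ into a *head* of $k^2$ points, a *tail* of $\ell'$ points, and $k$ nearly equal *segments* $I_1,\dots,I_k$. The lengths $\ell_t=|I_t|$ satisfy $k^5\le\ell_t\le q$.

*Step 1: the head.* Apply Lemma 2 to the head and append $k$ copies of the empty set. We obtain sets $B_1,\dots,B_S$, with

$$S\le(k/e+O(\log k))2^k\le4^k,$$

such that every subset of the head equals $\bigcup_{\sigma\in\Sigma}B_\sigma$ for some $\Sigma\subseteq[S]$ of size exactly $k$. There are at most $2^{2k^2}$ sets $\Sigma$ of this size.

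*Step 2: the segments.* On each $I_t$, independently draw a pool with $S$ colors and intensity $N_t=(\mu2^{\ell_t})^{1/k}$. Give every item an independent uniform *label* from $[2^{k^3}]$.

Call $Z\subseteq I_t$ *served* if, for every $k$-set of colors $\Sigma$, the pool contains $L$ representations of $Z$ with color set $\Sigma$ that together carry $kL$ distinct labels.

Restricted to $\Sigma$, the pool satisfies Lemma 1 with $s=k$, $\mu=k^6$, and $z\le2^{-k^4/200}$. Given $L$ disjoint representations, two of their labels coincide with probability at most $(kL)^22^{-k^3}$. A set $Z$ with $|Z|\ge\ell_t/4$ is therefore unserved with probability at most

$$2^{2k^2}\left(e^{-k^4/16}+2^{-k^4/200}+k^{14}2^{-k^3}\right).$$

By Hoeffding's inequality, the smaller sets make up at most a fraction $e^{-\ell_t/8}$ of all subsets of $I_t$. For large $k$, the expected fraction of unserved subsets of $I_t$ is thus at most $2^{-2k^2}$.

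Let $M$ be the number of tuples $(\sigma,v_1,\dots,v_k)$ in which each $v_t$ is an item of color $\sigma$ in the pool on $I_t$. By independence of the pools,

$$
\begin{aligned}
\mathbf EM=S\prod_tN_t&=S\mu\,2^{(\ell-k^2-\ell')/k}\\
&\le S2^{-k}\,\frac\mu L\,(2k^{12})^{1/k}\,2^q
\le(k/e+O(\log k))2^q.
\end{aligned}
$$

Since $k/(k+1)+k2^{-k^2}<1$, Markov's inequality allows us to fix pools and labels such that $M\le(1+1/k)\mathbf EM$ and each $I_t$ has at most $2^{\ell_t-k^2}$ unserved subsets.

*Step 3: the tail.* A *key* consists of a color followed by $k$ labels. Independently for every key $(\sigma,\lambda_1,\dots,\lambda_k)$, draw a subset $R(\sigma,\lambda_1,\dots,\lambda_k)$ of the tail by including each point independently with probability $p$.

A *table* consists of a $k$-set of colors $\Sigma$ and labels $\lambda(t,i,\sigma)$, for $t\in[k]$, $i\in[L]$, and $\sigma\in\Sigma$, such that the $kL$ labels with any given $t$ are distinct. There are at most $2^{2k^2+k^{11}}$ tables, a bound independent of $\ell$.

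Fix a table. For each $(i_1,\dots,i_k)\in[L]^k$, consider the set

$$\bigcup_{\sigma\in\Sigma}R\bigl(\sigma,\lambda(1,i_1,\sigma),\dots,\lambda(k,i_k,\sigma)\bigr). \tag{5}$$

Each key in (5) determines both $\sigma$ and $(i_1,\dots,i_k)$, so no key is used twice. The $L^k$ sets (5) are therefore independent uniform subsets of the tail. A given subset fails to appear among them with probability

$$(1-2^{-\ell'})^{L^k}\le e^{-k^{12}}.$$

By a union bound, we can fix $R$ so that, for every table, every subset of the tail appears as one of the sets (5).

*Step 4: the main family.* For each of the $M$ tuples $(\sigma,v_1,\dots,v_k)$, where $v_t$ has set $A_t$ and label $\lambda_t$, include the set

$$B_\sigma\cup A_1\cup\dots\cup A_k\cup R(\sigma,\lambda_1,\dots,\lambda_k). \tag{6}$$

Suppose $Y\cap I_t$ is served for every $t$. Choose $\Sigma$ to produce the head of $Y$. In each segment, take the $L$ representations of $Y\cap I_t$ with color set $\Sigma$ provided by the definition of served. Their labels form a table. Choose $(i_1,\dots,i_k)$ so that (5) is the tail of $Y$.

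For each $\sigma\in\Sigma$, take the set (6) in which $v_t$ is the item of color $\sigma$ in the $i_t$-th representation on $I_t$. The union of these $k$ sets agrees with $Y$ on the head, on every segment, and on the tail.

*Step 5: the remaining sets.* Fix $t$ and put $d=\lceil q\rceil-k$, so that $d\ge\ell_t-k^2$. Partition $[\ell]\setminus I_t$ into a part $P_1$ of size at most $d-\ell_t+k^2$ and parts $P_2,\dots,P_k$ of size at most $d$. This is possible because these bounds sum to $k\lceil q\rceil-\ell_t\ge\ell-\ell_t$.

Include every union of an unserved subset of $I_t$ with a subset of $P_1$, and every subset of each of $P_2,\dots,P_k$. These are at most $k2^d$ sets, and every $Y$ with $Y\cap I_t$ unserved is a union of $k$ of them. Over all $t$, we add at most $k^22^d\le2^q$ sets.

The resulting family is a $k$-base of size at most $M+2^q\le(k/e+O(\log k))2^q$. ∎

**Corollary 1.** *The conjecture of Frein, Lévêque, and Sebő on $k$-bases is false for every large $k$ and every $\ell\ge5000\,k\log k$.*

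**Proof.** Theorem 1 contradicts (2). ∎

## 3. RESULTS

### 3.1. The VC dimension of a single pathway

**Theorem 2.** *If $k\ge2$ and $n\ge k^{5002}$, then*

$$V(n,k)=k\log(en/k)-\Theta(\log k).$$

*Moreover, there is an absolute constant $\gamma>0$ such that, for all $1\le k\le n$,*

$$\tfrac12\log(2\pi k)\le k\log(en/k)-V(n,k)\le O\bigl(\log2k+k(k/n)^\gamma\bigr). \tag{7}$$

**Proof.** The first inequality of (7) follows from (1), $\binom nk\le n^k/k!$, and Stirling's formula. We next show that

$$V(n,k)\ge k\log(en/k)-O(\log2k)\qquad\text{for }k\ge1,\ n\ge k^{5002}. \tag{8}$$

For bounded $k$, this follows from (1). Let $k$ be large. By Theorem 1, there is $\beta=k/e+O(\log k)\le k-2$ such that $b(\ell,k-1)\le\beta2^{\ell/(k-1)}$ whenever $\ell\ge5000(k-1)\log(k-1)$. Put

$$\ell=\left\lfloor(k-1)\log\frac{(1-2/k)n}\beta\right\rfloor,\qquad d=\lfloor\log(n/k)\rfloor.$$

This $\ell$ is in the required range because $(1-2/k)n/\beta\ge n/k\ge k^{5001}$.

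Take as samples the points of $[\ell]$ and a further set $D$ of $d$ points. Use the following genes:

- the members of a smallest $(k-1)$-base of $[\ell]$;
- $k-1$ genes that are never mutated;
- the set $[\ell]\cup E$, for each $E\subseteq D$.

Their number is at most $(1-2/k)n+k+n/k\le n$.

Given $Y\subseteq[\ell]\cup D$, choose the gene $[\ell]\cup(Y\cap D)$ and $k-1$ genes of the first two kinds whose union is $[\ell]\setminus Y$. Points of $Y$ are covered exactly once, points of $[\ell]\setminus Y$ at least twice, and points of $D\setminus Y$ not at all. Hence $V(n,k)\ge\ell+d$. Since $\log\beta=\log(k/e)+O((\log k)/k)$, this proves (8) and the first assertion.

It remains to prove the second inequality of (7) when $n<k^{5002}$. Put $a=\lfloor n/k\rfloor$ and $\kappa=\lfloor a^{1/5002}\rfloor\le k$. Write $k$ as a sum of at most $2k/\kappa$ positive integers $k_i\le\kappa$. Each pair $(ak_i,k_i)$ satisfies the hypothesis of (8). By (3),

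$$V(n,k)\ge k\log(ea)-O\bigl((k/\kappa)\log2\kappa\bigr).$$

Now $\log a\ge\log(n/k)-O(k/n)$ and $(\log2\kappa)/\kappa=O(\kappa^{-1/2})$. This gives (7) with $\gamma=1/10004$. ∎

**Corollary 2.** *If $k\ge2$ and $n\ge k^{5002}$, the monotone disjunctions of at most $k$ out of $n$ variables have VC dimension $k\log(en/k)-\Theta(\log k)$.*

**Proof.** These functions shatter some $\ell$ samples exactly when $b(\ell,k)\le n$. For large $k$, Theorem 1 shows that this holds for $\ell=\lfloor k\log(n/\beta)\rfloor$, with some $\beta=k/e+O(\log k)$. For bounded $k$, the block construction suffices. The upper bound follows from $2^\ell\le(n+k)^k/k!$. ∎

### 3.2. A limit on the counting bound

**Theorem 3.** *There is an absolute constant $\alpha_0>0$ such that, for $1\le k\le\alpha_0n$,*

$$V(n,k)\le\log\binom nk-\frac{k^4}{n^3}+\frac12\log k+3.$$

**Proof.** Put $\alpha=k/n$ and $\Lambda=\ln(1/\alpha)$. We assume throughout that $\alpha$ is sufficiently small. Let $T_1,\dots,T_\ell\subseteq[n]$ be shattered samples, with $\ell\ge1$. By (1), $\ell\le k(\Lambda+1)/\ln2$.

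Call a gene set $X$ *reduced* if deleting any one of its genes changes the pattern $(h_X(T_i))_{i\le\ell}$. Each of the $2^\ell$ patterns is produced by a reduced set of size at most $k$.

Let $X$ contain each gene independently with probability $\alpha$. By the standard entropy estimate for binomial coefficients, every set of size at most $k$ has probability at least

$$\alpha^k(1-\alpha)^{n-k}\ge\left(\sqrt{8k}\binom nk\right)^{-1}.$$

Hence $2^\ell\le\sqrt{8k}\binom nk\Pr[X\text{ is reduced}]$, and it suffices to prove

$$\Pr[X\text{ is reduced}]\le e^{1-k\alpha^3}. \tag{9}$$

*Step 1: samples with many mutations.* Put $s=40\Lambda/\alpha$. Start with $W=\emptyset$ and examine $T_1,\dots,T_\ell$ in order.

- If $|T_i\setminus W|\le s$, call $i$ *small*.
- Otherwise, if $|X\cap(T_i\setminus W)|\ge3$, call $i$ *saturated*.
- Otherwise, call $i$ *exposed* and add $T_i$ to $W$.

The set $I$ of exposed indices determines the successive values of $W$, its final value $W_I$, and the small indices.

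Fix a possible $I$. Let $E_I$ be the event that each part $T_i\setminus W$ added to $W$ contains at most two genes of $X$. For a part of size $a>s$, this has probability at most

$$16\,\mathbf E\bigl[4^{-\mathrm{Bin}(a,\alpha)}\bigr]\le16e^{-3\alpha a/4}\le\varepsilon e^{-\alpha a/2},\qquad\text{where }\varepsilon=16\alpha^{10}.$$

The parts are disjoint, so $\Pr[E_I]\le\varepsilon^{|I|}e^{-\alpha|W_I|/2}$.

Call $g\in X\setminus W_I$ *redundant* if every small sample containing $g$ has at least three genes of $X\setminus W_I$. Let $F_I$ be the event that no gene is redundant. It depends only on $X\setminus W_I$, so it is independent of $E_I$.

If the exposed set is $I$, deleting a redundant gene does not change the pattern. Indeed, exposed samples do not contain that gene, and every other sample containing it retains at least two genes of $X$. Therefore

$$\Pr[X\text{ is reduced}]\le\sum_I\Pr[E_I]\Pr[F_I]\le e^{\varepsilon\ell}\max_I\left(e^{-\alpha|W_I|/2}\Pr[F_I]\right).$$

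We have $\varepsilon\ell\le k\alpha^3$. If $|W_I|\ge n/100$, then $e^{-\alpha|W_I|/2}\le e^{-2k\alpha^3}$. To obtain (9), it remains to show that

$$\Pr[F_I]\le e^{1-2k\alpha^3}\qquad\text{when }|W_I|<n/100. \tag{10}$$

*Step 2: many genes are redundant on average.* Put $D=\lceil100\ell s/n\rceil=O(\Lambda^2)$. From $[n]\setminus W_I$, discard the genes that lie in more than $D$ small samples. There are at most $\ell s/D\le n/100$ of them. Then, while some small sample has exactly one or two remaining genes, discard those genes. This removes at most $2\ell\le n/100$ more.

The remaining set $U$ has size at least $0.97n$. For each small $i$, the number $t_i=|T_i\cap U|$ is either zero or at least three. Let $Z$ count the genes $g\in X\cap U$ such that every small sample containing $g$ has at least three genes of $X\cap U$. These genes are redundant, so $F_I$ implies $Z=0$.

For $t\ge3$, write $\pi(t)=\Pr[\mathrm{Bin}(t-1,\alpha)\ge2]$ and $a=\lfloor(t-1)/2\rfloor$. Requiring a success in each of two disjoint groups of $a$ trials gives $\pi(t)\ge(1-e^{-\alpha a})^2$. Using $t\le2a+2$ and the elementary inequality $\ln y\,\ln(1-y)\le(\ln2)^2$ for $0<y<1$, we get

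$$t\ln\frac1{\pi(t)}\le\frac{4(\ln2)^2}\alpha-4\ln(1-e^{-\alpha})\le\frac{1.93}\alpha.$$

Increasing events are positively correlated under a product measure (Harris's inequality). Together with Jensen's inequality, this gives

$$
\mathbf EZ\ge\alpha\sum_{g\in U}\ \prod_{i\text{ small}:\,g\in T_i}\pi(t_i)
\ge\alpha|U|\exp\left(-\frac{1.93\,\ell}{\alpha|U|}\right)
\ge0.97\,k\alpha^{2.88}. \tag{11}
$$

The last step uses $1.93/(0.97\ln2)<2.88$.

*Step 3: the lower tail.* Put $K=2D+1$. Adding a gene to $X\cap U$ can newly count that gene and at most two others in each small sample containing it. So changing one coordinate changes $Z$ by at most $K$. Also, for an integer $b\ge1$, the inequality $Z\ge b$ is certified by the presence of at most $Kb$ genes.

Every outcome with $Z=0$ differs from such a certificate in at least $b/K$ of its coordinates. Thus every outcome with $Z\ge b$ has convex distance at least $\sqrt{b/K^3}$ from the event $\{Z=0\}$.

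Talagrand's (1995) inequality states that, for any event $\mathcal A$ in a product space, the convex distance $d_T$ satisfies $\Pr[\mathcal A]\Pr[d_T(\cdot,\mathcal A)\ge v]\le e^{-v^2/4}$. With $P_0=\Pr[Z=0]$, it gives $P_0\Pr[Z\ge b]\le e^{-b/(4K^3)}$. Consequently,

$$\mathbf EZ\le\int_0^\infty\min\{1,e^{-b/(4K^3)}/P_0\}\,db=4K^3\bigl(1+\ln(1/P_0)\bigr).$$

Since $K^3=O(\Lambda^6)$, inequality (11) yields $\ln(1/P_0)\ge2k\alpha^3-1$. This proves (10). ∎

In particular, if $n\to\infty$ and $k\le\alpha_0n$, the ratio $V(n,k)/\log\binom nk$ tends to one if and only if $k/n\to0$.

### 3.3. Several pathways

Let $V_\wedge(n,k,h)$ and $V_\vee(n,k,h)$ be the VC dimensions of the ANDs and the ORs of $h$ $k$-XOR functions.

**Theorem 4.**

1. *For all $h\ge1$ and $1\le k\le n$, we have $V_\wedge(n,k,h)\le n$. If $hk\le n$, then*
$$hk\left\lfloor\log\frac n{hk}\right\rfloor\le V_\wedge(n,k,h)\le hk\log\frac n{hk}+O\left(hk\log\log\frac{4n}{hk}\right).$$
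2. *If $3\le k\le n/4$ and $1\le h\le n/4$, then*
$$h\,V(n-2h,k-2)\le V_\vee(n,k,h)\le h\log\binom nk,$$
*and hence $V_\vee(n,k,h)=\Theta(hk\log(n/k))$.*

**Proof.** *ANDs.* The lower bound is the construction sketched by Vandin et al. (2016). Take $h$ disjoint copies of the block construction, each with $k$ blocks of $\lfloor\log(n/(hk))\rfloor$ samples. In each copy, let the genes of the first block also be mutated in all samples of the other copies. An XOR that takes one gene from each block of a copy can realize any pattern on that copy, and it equals one elsewhere.

For the upper bound, put $s=\min\{n,hk\}$ and suppose that $\ell\ge s$ samples are shattered. Each AND depends only on some set $G$ of $s$ genes. It accepts a sample exactly when the sample's indicator vector on $G$ lies in a certain proper affine subspace of $\mathbb R^G$, possibly empty. The accepted samples are therefore precisely those whose vectors lie in the affine hull of at most $s$ of them. Thus

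$$2^\ell\le\binom ns\sum_{i\le s}\binom\ell i\le\left(\frac{en}s\right)^s\left(\frac{e\ell}s\right)^s.$$

For $x=\ell/s$, this says that $x\le\log(e^2n/s)+\log x$, which gives the stated estimate. The same argument with $G=[n]$ gives $2^\ell\le\sum_{i\le n}\binom\ell i$, so $\ell\le n$.

*ORs.* Take $h$ copies of a set of samples shattered by the $(k-2)$-XOR functions on $n-2h$ genes. For each $a\in[h]$, add two genes that are mutated exactly in the samples outside copy $a$. An XOR containing both is zero outside copy $a$, and its other $k-2$ genes can realize any pattern inside that copy. The OR of $h$ such functions realizes any pattern on all the copies. The upper bound counts the functions, and the last assertion follows from (1). ∎

For example, with $k=3$ and $h=\lfloor n/6\rfloor$, ANDs have VC dimension $\Theta(n)$ and ORs have VC dimension $\Theta(n\log n)$. The statement for ANDs in Theorem 4 of Vandin et al. (2016) therefore needs a restriction on $h$.

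## 4. CONCLUSION

For large $k$ and large $n/k$, overlapping mutation patterns shatter about $k\log e$ more samples than the block construction. When $n$ is at least a fixed power of $k$, any further gain is $O(\log k)$. These results concern worst-case datasets rather than a particular mutation model. We have not optimized the constants, and they are too large to give numerical improvements at the size of the human genome.

Several questions remain. Theorems 2 and 3 leave open the correct power of $k/n$ in the gap between $V(n,k)$ and $\log\binom nk$. We do not know whether this gap is bounded by an absolute constant once $n$ is large enough in terms of $k$. Our counterexample also requires large $k$, so it does not settle Erdős's conjecture for $k=2$.
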